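# Spurious Fixed Points of Self-induced Smoothing for Transformation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-induced smoothing estimates the covariance of the maximum rank correlation estimator by requiring the smoothing matrix to equal the sandwich matrix it produces. This paper studies the solution set of that equation. Over a wide range of scales, exactly one solution is consistent, and the usual iteration reaches it from a polynomially wide region of starting values. With $d\ge2$ free coefficients there are many others. The solution set converges to the family of restricted sandwich matrices indexed by the nonzero subspaces of $\mathbb R^d$. For $1\le k<d$, the number of distinguishable solutions with $k$ eigenvalues of order $n^{-2}$ is asymptotic to an explicit multiple of $n^{k/2}$. A model-free fraction $(0.1617\ldots)^k$ of them attract the iteration, which also has attracting cycles of every period. The results extend to censored data.

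## 1. Introduction

Consider the transformation model
$$Y=H(X'\beta+\varepsilon),\tag{1.1}$$
in which $H$ is unknown and nondecreasing, and $\varepsilon$ is independent of $X\in\mathbb R^{d+1}$. Linear regression, binary choice, proportional hazards and proportional odds are special cases. Normalize $\beta=\beta(\theta)=(\theta',1)'$, with true value $\theta_0\in\mathbb R^d$. The maximum rank correlation (MRC) estimator $\hat\theta_n$ of Han (1987) maximizes
$$Q_n(\theta)=\frac1{n(n-1)}\sum_{i\ne j}I[Y_i>Y_j]\,I[X_i'\beta(\theta)>X_j'\beta(\theta)].$$
Sherman (1993) proved that it is asymptotically normal, with a covariance of the form $D_0=A^{-1}VA^{-1}$.

Since $Q_n$ is a step function, $D_0$ is awkward to estimate. Numerical differentiation needs a step size (Sherman, 1993; Fan et al., 2020), and the bootstrap needs repeated maximization (Subbotin, 2007). Following Brown and Wang (2005, 2007), Zhang, Jin, Shao and Ying (2013) convolve $Q_n$ with $N(0,\Sigma/n)$ and compute the sandwich matrix $\hat D_n(\theta,\Sigma)$ of the smoothed criterion. They remove the choice of $\Sigma$ by solving, at $\theta=\hat\theta_n$,
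$$\hat D_n(\theta,\Sigma)=\Sigma.\tag{1.2}$$
Their Theorem 3 states that iteration from the identity converges to a consistent solution. Related procedures for estimating equations are studied by Johnson and Strawderman (2009), Pang, Lu and Wang (2012) and Jin, Shao and Ying (2015). To our knowledge, the solution set of (1.2) has not been described.

In this paper we ask whether self-consistency determines the smoothing matrix. We consider all $\Sigma$ whose norm lies between $n^{-1}$ and $n$, up to logarithmic margins. In this range the answer is yes for $d=1$ and no for $d\ge2$, even among stable solutions. We classify the solutions, count those at the scale $n^{-2}$, and give a large region from which the iteration finds the consistent one. Each solution we construct is sustained by at most $d-1$ pairs of observations. This recalls the spurious likelihood maxima of normal mixtures (Day, 1969).

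Section 2 states and proves the main results. Section 3 treats censoring, Section 4 evaluates the constants for normal designs, and Section 5 discusses the scope of the results. The supporting lemmas are proved in the Appendix.

## 2. Main Results

The three subsections below set out the iteration, state its large-sample properties and give the proofs.

### 2.1. Methods

Let $Z$ consist of the first $d$ components of $X$. For a pair $e=\{i,j\}$, put
$$H_e=\operatorname{sgn}(Y_i-Y_j),\qquad \nu_e=\frac{Z_i-Z_j}{|Z_i-Z_j|},\qquad r_e=\frac{(X_i-X_j)'\beta(\theta)}{|Z_i-Z_j|}.$$
The two observations exchange ranks across a hyperplane with unit normal $\nu_e$, at distance $|r_e|$ from $\theta$. Let
$$s_e=(\nu_e'\Sigma\nu_e)^{1/2},\qquad u_e=\sqrt n\,r_e/s_e.$$
With $\phi$ the standard normal density and $\dot\phi$ its derivative, the estimators of Zhang et al. (2013) are
$$\hat A_n=\frac1{n-1}\sum_eH_e\dot\phi(u_e)\frac{\nu_e\nu_e'}{s_e^2},\tag{2.1}$$
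$$\hat V_n=\frac1n\sum_i\hat g_i\hat g_i',\qquad \hat g_i=\frac1{\sqrt n}\sum_{e\ni i}H_e\phi(u_e)\frac{\nu_e}{s_e},\tag{2.2}$$
and $\hat D_n=\hat A_n^{-1}\hat V_n\hat A_n^{-1}$. The summands do not depend on the order of $i$ and $j$. Their covariance iteration, with a general starting value, is as follows.

**Algorithm 1.**

1. Compute $\hat\theta_n$ and choose a positive definite $\Sigma^{(0)}$.
2. Set $\Sigma^{(m+1)}=\hat D_n(\hat\theta_n,\Sigma^{(m)})$ for $m=0,1,\dots$

A *solution* is a positive definite $\Sigma$ at which $\hat A_n$ is invertible and (1.2) holds. It is *attracting* if the derivative of $\hat D_n(\theta,\cdot)$ there has spectral radius less than one. The algorithm then converges to it from an open set of starting values. Attracting cycles are defined in the same way, using an iterate of the map.

**Remark 1.** The following calculation motivates the results. About $\sqrt n$ hyperplanes pass within $n^{-3/2}$ of $\theta$. If $\Sigma$ is flattened along one of them so that $s_e\asymp1/n$, that pair alone contributes order $n$ to $\hat A_n$ and order one to $\hat V_n$. The sandwich is then flattened to the same order.

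### 2.2. Large-sample properties

Write $W=X'\beta(\theta_0)$, and let $U_i=(Y_i,Z_i,W_i)$, $i\le n$, be independent copies of $(Y,Z,W)$.

**Assumption 1.** The pair $(Z,W)$ has a continuous density $p(z,w)$, twice continuously differentiable in $w$, with $|\partial_w^jp(z,w)|\le Ce^{-c|z|}$ for $j=0,1,2$ and some $C,c>0$.

**Assumption 2.** The error has a twice continuously differentiable density $f$, with $f'$ and $f''$ integrable.

For $U=(y,z,w)$, define
$$\bar H(y,w)=E\operatorname{sgn}\{y-H(w+\varepsilon)\},\qquad q_U(\zeta,\omega)=\bar H(y,w-\omega)\,p(z-\zeta,w-\omega),$$
$$g(U)=\int\zeta\,q_U(\zeta,0)\,d\zeta,\qquad a(U)=-\frac12\int\zeta\zeta'\,\partial_\omega q_U(\zeta,0)\,d\zeta.$$
Sherman's matrices are $A=Ea(U_1)$ and $V=Eg(U_1)g(U_1)'$.

**Assumption 3.** The matrix $A$ is negative definite and $V$ is positive definite.

Appendix B shows that Assumption 3 is automatic when $H$ is strictly increasing. All results are uniform over
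$$\Theta_n=\{\theta:|\theta-\theta_0|\le n^{-1/2}\log n\}.$$
They therefore apply at any root-$n$ consistent estimator, however ties among maximizers are resolved.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$. For a nonzero subspace $L$ with orthonormal basis matrix $J$, put
$$D_L=J(J'AJ)^{-1}J'VJ(J'AJ)^{-1}J'.$$
This is the sandwich covariance for estimation restricted to $\theta_0+L$. In particular, $D_{\mathbb R^d}=D_0$.

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $\Lambda=(\log n)^K$ with $K$ sufficiently large. For every $\epsilon>0$, with probability tending to one, the following hold for all $\theta\in\Theta_n$.*

*(i) The region*
$$\mathcal B_n=\{\Sigma:\ \lambda_1\le n/\Lambda,\ \ n\lambda_1\lambda_d^2\ge\Lambda\}$$
*contains exactly one solution $\Sigma_n^*$. It is attracting, $\|\Sigma_n^*-D_0\|<\epsilon$, and the iteration converges to it from every point of $\mathcal B_n$.*

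*(ii) Every other solution with*
$$\Lambda/n\le\lambda_1\le n/\Lambda\tag{2.3}$$
*has exactly $k$ eigenvalues at most $\Lambda n^{-2}$, for some $1\le k\le d-1$. It satisfies $\|\Sigma-D_L\|<\epsilon$, where $L$ is spanned by the eigenvectors of its other $d-k$ eigenvalues.*

For $d=1$, the solution in (2.3) is thus unique. To count solutions for $d\ge2$, we use the distance
$$\max_{c\ne0}\left|\log\frac{c'\Sigma c}{c'\tilde\Sigma c}\right|,$$
which is invariant under linear changes of coordinates. Call two matrices *separated* if their distance is at least $1/\log n$. Let $\mathcal N(\mathcal F)$ be the largest number of pairwise separated elements of $\mathcal F$. It is a lower bound for the cardinality of $\mathcal F$, and does not distinguish matrices whose standard errors all agree to this relative precision.

Let $\mathcal F_{n,k}$ be the set of solutions satisfying (2.3) that have exactly $k$ eigenvalues at most $\Lambda n^{-2}$ and have $\lambda_d\ge\Lambda^{-1}n^{-2}$. Let $\mathcal F^{\rm att}_{n,k}$ consist of the attracting ones.

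The count involves two universal constants. With $h(x)=x(x-2)e^{-x}/(2\pi)$, they are
$$\alpha_+=h(2+\sqrt2)^{1/2}\approx0.1590,\qquad \alpha_-=h(3+\sqrt7)^{1/2}\approx0.1076.$$
It also involves a constant depending on the model. Let $\varpi(w,\tilde w)=\Pr(H_{12}\ne0\mid W_1=w,W_2=\tilde w)$, and define on the unit sphere
$$\mu(\nu)=\int_0^\infty\lambda^d\,E\{\varpi(W,W)\,p(Z-\lambda\nu,W)\}\,d\lambda.$$
For a matrix $N=(\nu_1,\dots,\nu_k)$ of linearly independent unit vectors, set
$$G=A^{-1}N(N'A^{-1}N)^{-1},\qquad v_a=(G'VG)_{aa}.\tag{2.4}$$
Since $N'G=I$, each column of $G$ has length at least one, so $v_a\ge\lambda_{\min}(V)$. With $d\nu$ denoting surface measure, put
$$\kappa_k=\frac1{k!}\int\prod_{a=1}^k v_a^{-1/2}\mu(\nu_a)\,d\nu_1\cdots d\nu_k .$$
This is finite and positive, because $\mu$ is continuous and positive (Lemma 3).

**Theorem 2.** *Under the conditions of Theorem 1, for $1\le k\le d-1$,*
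$$\frac{\mathcal N(\mathcal F_{n,k})}{n^{k/2}}\to(2\alpha_+)^k\kappa_k,\qquad \frac{\mathcal N(\mathcal F^{\rm att}_{n,k})}{n^{k/2}}\to(\alpha_+-\alpha_-)^k\kappa_k$$
*in probability, uniformly over $\theta\in\Theta_n$.*

**Remark 2.** The limiting proportion of attracting solutions is $\{(\alpha_+-\alpha_-)/(2\alpha_+)\}^k=(0.1617\ldots)^k$. It does not depend on $d$, $H$, or the laws of $X$ and $\varepsilon$.

The next theorem shows that every subspace occurs, and that the iteration need not converge.

**Theorem 3.** *Suppose Assumptions 1–3 hold. Fix a subspace $L$ of codimension $k\in\{1,\dots,d-1\}$, an integer $j\ge1$ and $\epsilon>0$. There is $c>0$ such that, with probability tending to one, for every $\theta\in\Theta_n$ the map $\hat D_n(\theta,\cdot)$ has at least $cn^{k/2}$ attracting cycles of exact period $j$ lying within $\epsilon$ of $D_L$ in operator norm.*

**Corollary 1.** *Under the conditions of Theorem 1, the set of solutions satisfying (2.3) converges in probability to $\{D_L:L\ne0\}$, in the Hausdorff distance for the operator norm. So does the set of attracting solutions satisfying (2.3).*

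*If $d\ge2$, then for every vector $c\ne0$ and every $\gamma\in[0,1]$ there are attracting solutions $\Sigma_n$ with $c'\Sigma_nc\to\gamma^2c'D_0c$ in probability.*

A stable solution can therefore report any standard error between zero and the correct one. The corresponding nominal 95% Wald interval has limiting coverage $2\Phi(1.96\gamma)-1$.

### 2.3. Proofs

We write $\ell$ for a fixed power of $\log n$ that may change from line to line. All bounds hold with probability tending to one, uniformly in $\theta\in\Theta_n$ and in the other stated parameters. For an array $(y_i)$, let $\|y\|_n^2=n^{-1}\sum_i|y_i|^2$. We write $g$ for the array $(g(U_i))$.

**Proof of Theorem 1.** Let $\Sigma$ satisfy (2.3). Apply Lemma 2 with $B=\Sigma^{1/2}$, $b=\lambda_1^{1/2}$ and $t=n^{-3/4}b^{1/2}$. The exceptional set $\mathcal S$ of that lemma has at most $\ell$ pairs, and $|\nu_e'v|/s_e\le|B^{-1}v|$ for every vector $v$. Restoring these pairs to (2.1) and (2.2) gives, for unit $v$,
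$$|B(\hat A_n-A)v|\le\eta_n(1+b)+\ell n^{-1}|B^{-1}v|,\tag{2.5}$$
$$\|v'(\hat g-g)\|_n\le\eta_n+\ell n^{-1}|B^{-1}v|,\tag{2.6}$$
$$\|\hat A_n-A\|\le\eta_n+\ell\{(n\lambda_1\lambda_d^2)^{-1/4}+(n\lambda_d)^{-1}\},\tag{2.7}$$
where $\eta_n=\ell\Lambda^{-1/4}$. The powers $\ell$ here do not depend on $K$. Choose $K$ so that $\ell\Lambda^{-1/4}\to0$ for each of them.

On $\mathcal B_n$ we have $\lambda_d\ge\Lambda/n$. Thus (2.6), (2.7) and (A.1) show that $\hat D_n\to D_0$ uniformly on $\mathcal B_n$.

Now apply Lemma 2 with $B=D_0^{1/2}$ and $t=n^{-7/8}$, for which $\mathcal S$ is empty when $n$ is large. It gives the same convergence on the complex neighborhood
$$\Sigma=D_0^{1/2}(I+\Omega)D_0^{1/2},\qquad \|\Omega\|\le1/2.$$
By Cauchy's estimate, the derivative tends to zero uniformly on $\|\Omega\|\le1/4$. The map is therefore a contraction of the real part of this smaller ball. That real ball lies in $\mathcal B_n$ and contains its image. This proves (i).

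For (ii), let $L$ be spanned by the eigenvectors with eigenvalues exceeding $\Lambda n^{-2}$. For unit $v\in L$, the last terms of (2.5) and (2.6) are at most $\ell\Lambda^{-1/2}\to0$. At a solution, $\hat A_n\Sigma\hat A_n=\hat V_n$, so $|B\hat A_nv|=\|v'\hat g\|_n$. Hence
$$|BAv|=(v'Vv)^{1/2}+o(1+b)\qquad(v\in L,\ |v|=1).\tag{2.8}$$
For the leading eigenvector, the left side is at least $b|v'Av|\ge cb$. It follows that $b=O(1)$.

Write $\Sigma=J\Sigma_1J'+O(\Lambda n^{-2})$. Squaring (2.8) and polarizing gives
$$(J'AJ)\Sigma_1(J'AJ)=J'VJ+o(1),$$
so $\Sigma=D_L+o(1)$. If $L=\mathbb R^d$, then $\Sigma\in\mathcal B_n$ and hence $\Sigma=\Sigma_n^*$. ∎

The remaining proofs use coordinates adapted to a few pairs. Put $\rho_e=n^{3/2}|r_e|$. A *configuration* is a set $\tau=\{e_1,\dots,e_k\}$ of distinct pairs with $H_{e_a}\ne0$. Write $\rho_a=\rho_{e_a}$ and $N=(\nu_{e_1},\dots,\nu_{e_k})$.

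* The configuration is *$K_1$-regular* if all $\rho_a$, all $\rho_a^{-1}$ and $\|(N'N)^{-1}\|$ are at most $(\log n)^{K_1}$.
* It is *isolated* if its pairs are disjoint and no pair $e\notin\tau$ satisfies
$$|r_e|\le n^{-4/3},\qquad \operatorname{dist}(\nu_e,\operatorname{span}N)\le n^{-5/6}.\tag{2.9}$$

For a regular configuration, let $J$ be an orthonormal basis of $(\operatorname{span}N)^\perp$. With $G$ from (2.4), put
$$M=(J,G),\qquad \Delta=\operatorname{diag}(I_{d-k},n^{-1}I_k).$$
Then $J'AG=0$, and $M^{-1}$ has row blocks $(J'AJ)^{-1}J'A$ and $N'$. In particular, $\|M^{-1}\|\le C$ and $\|M\|\le\ell$. The *chart* of $\tau$ consists of the positive definite matrices
$$\Sigma=M\Delta\Gamma\Delta M',\qquad \|\Gamma\|,\ \|\Gamma^{-1}\|\le(\log n)^{K_1}.\tag{2.10}$$

Put $x_a=\rho_a^2/\Gamma_{d-k+a,d-k+a}$, which equals $u_{e_a}^2$. Define
$$T_a=-H_{e_a}\operatorname{sgn}(r_{e_a})\frac{x_a^{3/2}\phi(\sqrt{x_a})}{\rho_a^2},\qquad R_a=\frac{2x_a\phi(\sqrt{x_a})^2}{\rho_a^2},$$
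and let $T=\operatorname{diag}(J'AJ,T_1,\dots,T_k)$ and $R=\operatorname{diag}(0_{d-k},R_1,\dots,R_k)$. For isolated regular $\tau$, Lemma 4 gives
$$M'\hat A_nM\Delta=T+O(\ell n^{-1/8}),\qquad M'\hat V_nM=M'VM+R+O(\ell n^{-1/8}).\tag{2.11}$$

In the coordinate $\Gamma$, the iteration is
$$\hat\Psi(\Gamma)=(M'\hat A_nM\Delta)^{-1}\,M'\hat V_nM\,\{(M'\hat A_nM\Delta)^{-1}\}'.$$
Its limiting form is
$$\Psi(\Gamma)=T^{-1}(M'VM+R)T^{-1}.$$
Since (2.11) also holds on complex neighborhoods, Cauchy's estimate gives
$$\hat\Psi-\Psi\to0\quad\text{in }C^1.\tag{2.12}$$
This is uniform over isolated $\tau$ when $(N,\rho,\Gamma)$ stays in a compact set on which $N$ has full rank, all $\rho_a>0$, and $\Gamma$ is positive definite.

The map $\Psi$ depends on $\Gamma$ only through $x=(x_1,\dots,x_k)$. Its last $k$ diagonal entries show that it acts on $x$ coordinatewise, by
$$x_a\mapsto\psi_{\alpha_a}(x_a),\qquad \psi_\alpha(x)=\frac{x^3}{2x+2\pi\alpha^2e^x},\qquad \alpha_a=\rho_av_a^{1/2}.\tag{2.13}$$
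Thus $\Psi$ and the product map (2.13) are compositions of the same two maps in opposite orders. Their cycles correspond one to one, with the same periods and the same nonzero multipliers.

**Proof of Theorem 2.** *Step 1: every element of $\mathcal F_{n,k}$ lies in a chart.* Let $\Sigma\in\mathcal F_{n,k}$, and take $B,t,\mathcal S,L$ as in the proof of Theorem 1. That theorem gives $b\asymp1$.

Delete from $\hat V_n$ the at most $\ell$ indices covered by $\mathcal S$. By Lemma 2 and (A.1), what remains is $V+o(1)$. Thus $\lambda_{\min}(\hat V_n)\ge c$. Since $(\hat A_nB)(\hat A_nB)'=\hat V_n$, we get $|\hat A_nBy|\ge c$ for every unit vector $y$.

If $y\in L^\perp$, then $|By|\le\ell/n$. By Lemma 2, the pairs outside $\mathcal S$ contribute $o(1)$ to $\hat A_nBy$. Put $c_e(y)=\nu_e'By/s_e\in[-1,1]$. Some $e\in\mathcal S$ must then satisfy
$$\frac{|H_e|\,|u_e|\,\phi(u_e)\,|c_e(y)|}{ns_e}\ge\frac1\ell .$$
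Since $ns_e\ge\Lambda^{-1/2}$, this forces $H_e\ne0$ and $|c_e(y)|\ge1/\ell$. It also places $ns_e$, $|u_e|$ and their product $\rho_e$ in $[1/\ell,\ell]$.

Choose unit vectors $y_a\in L^\perp$ and corresponding pairs $e_a$ successively, requiring $c_{e_i}(y_a)=0$ for $i<a$. This is possible for $a\le k$, because $\dim L^\perp=k$. The matrix with entries $(nBy_a)'\nu_{e_i}$ is triangular. Its entries are at most $\ell$ and its diagonal entries at least $1/\ell$ in absolute value. As $|nBy_a|\le\ell$, we obtain $\|(N'N)^{-1}\|\le\ell$.

Define $\Gamma$ by $\Sigma=M\Delta\Gamma\Delta M'$. Its first $d-k$ diagonal entries are bounded, and the others equal $n^2s_{e_a}^2\le\ell$. Also
$$\det\Gamma=n^{2k}\det\Sigma/(\det M)^2\ge1/\ell.$$
Hence $\Sigma$ lies in the chart of a $K_1$-regular configuration, for a constant $K_1$ that we now fix.

*Step 2: configurations that are not isolated are negligible.* A grid of mesh $1/\ell$ in the entries of $\Gamma$ shows that a chart contains at most a power of $\log n$ separated matrices. By Lemma 3(ii), these configurations contribute $o(n^{k/2})$ in total.

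*Step 3: an isolated configuration contributes at most $2^k$.* By (2.11), a solution in its chart satisfies
$$T\Gamma T=M'VM+R+O(\ell n^{-1/8}).$$
Since $v_a\ge\lambda_{\min}(V)$, we have $\alpha_a\ge1/\ell$, and the last $k$ diagonal entries give $|T_a|\ge1/\ell$. Multiplying those entries by $\rho_a^2$, and inverting $T$, we obtain
$$h(x_a)=\alpha_a^2\{1+O(\ell n^{-1/8})\},\qquad \Gamma=\Psi(\Gamma)+O(\ell n^{-1/8}).\tag{2.14}$$
In particular $x_a>2$.

On $(2,\infty)$, the function $(\log h)'=x^{-1}+(x-2)^{-1}-1$ is strictly decreasing, with a simple zero at $2+\sqrt2$. Therefore $\alpha_a\le\alpha_++o(1)$. Moreover, two values of $x_a$ that satisfy (2.14) and lie on the same side of $2+\sqrt2$ differ by $O(\ell n^{-1/16})$. If two solutions are on the same side for every $a$, the second relation in (2.14) shows that their distance is $O(\ell n^{-1/16})$. They are then not separated, which proves the bound $2^k$.

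*Step 4: the exact contribution of typical configurations.* For small $\epsilon>0$, let $\mathcal C_\epsilon$ be the compact set of $(N,\rho)$ on which
$$\det N'N\ge\epsilon,\qquad \epsilon\le\alpha_a\le\alpha_+-\epsilon,\qquad |\alpha_a-\alpha_-|\ge\epsilon\quad\text{for all }a.$$
By Lemma 5(i), $\Psi$ then has exactly $2^k$ fixed points. They stay in a compact set, and their multipliers are bounded away from the unit circle. Exactly one is attracting if all $\alpha_a>\alpha_-$, and none is attracting otherwise.

Let $\tau$ be isolated with $(N,\rho)\in\mathcal C_\epsilon$. By (2.12) and the inverse function theorem, $\hat\Psi$ has exactly one fixed point near each of these, with the same stability. By (2.14), its chart contains no other solution. These $2^k$ solutions are separated, and (2.10) shows that they belong to $\mathcal F_{n,k}$.

Solutions $\Sigma,\tilde\Sigma$ from different such configurations $\tau,\tilde\tau$ are also separated. Indeed, for $e\in\tilde\tau\setminus\tau$, isolation of $\tau$ gives
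$$\nu_e'\Sigma\nu_e\ge c|J'\nu_e|^2\ge cn^{-5/3},\qquad\text{while}\qquad \nu_e'\tilde\Sigma\nu_e=O(n^{-2}).\tag{2.15}$$

*Step 5: summation.* Lemma 3(i) counts configurations, after division by $n^{k/2}$, by the measure $(k!)^{-1}\prod_a\mu(\nu_a)\,d\nu_a\,d\rho_a$. For a bounded interval $I\subset[0,\infty)$, the set on which all $\alpha_a\in I$ is bounded, has null boundary, and has measure $|I|^k\kappa_k$.

The part of $\{\max_a\alpha_a\le\alpha_++\epsilon\}$ outside $\mathcal C_\epsilon$ has measure tending to zero with $\epsilon$, and Step 3 bounds its contribution. Apply Step 4 with $I=(0,\alpha_+)$ for all solutions and $I=(\alpha_-,\alpha_+)$ for attracting ones. Letting $n\to\infty$ and then $\epsilon\to0$ gives both limits. ∎

**Proof of Theorem 3.** By Lemma 5(ii), choose $\alpha$ such that $\psi_\alpha$ has a cycle of exact period $j$ with multiplier zero. Let $N^0$ be an orthonormal basis of $L^\perp$, and set $\rho^0_a=\alpha v_a(N^0)^{-1/2}$. At $(N^0,\rho^0)$, for every choice of the signs in $T$, the map $\Psi$ has an attracting cycle of exact period $j$.

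Such a cycle persists under small $C^1$ perturbations. By (2.12), every isolated configuration with $(N,\rho)$ in a sufficiently small fixed neighborhood of $(N^0,\rho^0)$ therefore yields an attracting cycle of exact period $j$. Lemma 3 provides at least $cn^{k/2}$ such configurations. Their cycles are distinct by (2.15).

Finally, the upper left block of $\Psi(\Gamma)$ is always $(J'AJ)^{-1}J'VJ(J'AJ)^{-1}$. By (2.10), every point of the cycle equals $D_{\operatorname{span}J}+o(1)$. This is within $\epsilon$ of $D_L$ if the neighborhood is small. ∎

**Proof of Corollary 1.** Theorem 1 gives one Hausdorff inclusion. For the other, use $\Sigma_n^*$ and apply Theorem 3 with $j=1$ to a finite net of subspaces.

For the line $L$ spanned by $v$,
$$c'D_Lc=(c'v)^2\,v'Vv/(v'Av)^2.$$
This equals $c'D_0c$ at $v=A^{-1}c$ and vanishes when $v\perp c$. By continuity it takes every intermediate value. ∎

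## 3. Extensions

Suppose that $Y$ is right censored by a variable $C$ independent of $(X,\varepsilon)$. We observe $\tilde Y=Y\wedge C$ and $\Delta_i=I[Y_i\le C_i]$. For the partial rank correlation of Khan and Tamer (2007), the iteration of Zhang et al. (2013) is given by (2.1) and (2.2) with
$$H_{ij}=\Delta_jI[\tilde Y_i>\tilde Y_j]-\Delta_iI[\tilde Y_j>\tilde Y_i].$$

Our proofs use three properties of the responses:

1. $H_{ij}$ is antisymmetric and takes values in $\{0,\pm1\}$.
2. The function $\bar H=E(H_{12}\mid U_1,Z_2,W_2=w)$ does not depend on $Z_2$ and has two uniformly bounded derivatives in $w$.
3. The function $\varpi$ is continuous.

The first is immediate. The second holds because $\bar H$ is the integral of a bounded function against $f(\cdot-w)$. The third follows from continuity of translation in $L^1$. Thus Theorems 1–3 and Corollary 1 hold for censored data under Assumptions 1–3, with $A$, $V$ and $\mu$ defined from the new $H_{ij}$. The constants $\alpha_\pm$ are unchanged.

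## 4. Numerical results

We evaluate the limits in Theorem 2 in closed form for $d=2$, a nonsingular normal vector $X$, and strictly increasing $H$. No simulation is involved.

Let $p_W$ be the density of $W$ and $S=\operatorname{Cov}(Z\mid W)$. By Appendix B, $A$ is a multiple of $S$, and $V=\frac13(\int p_W^3)S$. Hence
$$v_1(\nu)=\frac{\int p_W^3}{3\,\nu'S^{-1}\nu}.$$
The function $\zeta\mapsto Ep(Z-\zeta,W)$ equals $\int p_W^2$ times the $N(0,2S)$ density. Under that normal law, $E(\zeta'S^{-1}\zeta)^{1/2}=\sqrt\pi$. Polar coordinates give
$$\kappa_1=\sqrt{3\pi}\,\frac{\int p_W^2}{(\int p_W^3)^{1/2}}=\Big(\frac{3\sqrt3\,\pi}2\Big)^{1/2}\approx2.857.$$
Therefore
$$n^{-1/2}\mathcal N(\mathcal F_{n,1})\to2\alpha_+\kappa_1\approx0.909,\qquad n^{-1/2}\mathcal N(\mathcal F^{\rm att}_{n,1})\to(\alpha_+-\alpha_-)\kappa_1\approx0.147.$$
These limits are the same for every such design, every $\theta_0$, and every error law satisfying Assumption 2.

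## 5. Discussion

With two or more free coefficients, self-consistency and numerical stability do not certify a variance estimate. The starting value also matters. Any fixed positive definite start eventually lies in $\mathcal B_n$, so our results agree with Theorem 3 of Zhang et al. (2013) and support their use of the identity in large samples.

Theorem 1 also supplies a check on the output of any root finder. With probability tending to one, a solution satisfying (2.3) is the consistent one if and only if $\lambda_1/\lambda_d\le n$. The orders of magnitude of the individual standard errors do not suffice, since $D_L$ has positive diagonal entries for generic $L$.

Three cases are left open. We do not classify solutions outside (2.3). Solutions with $\lambda_d<\Lambda^{-1}n^{-2}$ are covered by Theorem 1 but are not counted in Theorem 2. Finally, Assumption 1 excludes discrete covariates, for which many hyperplanes can be parallel.

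## Appendix A. Lemmas and Proofs

Let $\mathcal U_n=\{U:|z|\le\log^2n\}$. With probability tending to one, all observations lie in $\mathcal U_n$. We set kernels to zero unless both arguments lie there. For polynomially bounded kernels, this changes conditional means on $\mathcal U_n$ by less than any power of $1/n$.

Assumptions 1 and 2 give $|\partial_\omega^jq_U(\zeta,\omega)|\le Ce^{-c|z-\zeta|}$ for $j\le2$. Thus $g$ and $a$ grow at most quadratically in $|z|$. Together with Chebyshev's inequality, this gives
$$\max_i|g(U_i)|\le\ell,\qquad \Big\|\frac1n\sum_ig(U_i)g(U_i)'-V\Big\|+\Big\|\frac1n\sum_ia(U_i)-A\Big\|\le\frac{\ell}{\sqrt n}.\tag{A.1}$$
Put $\delta=\theta-\theta_0$. Given $U_1=(y,z,w)$, the pair $(\nu_{12},r_{12})$ has density
$$\int_0^\infty\lambda^dp\{z-\lambda\nu,\ w-\lambda(r-\nu'\delta)\}\,d\lambda\le C(1+|z|)^d.\tag{A.2}$$
This is at most $\ell$ on $\mathcal U_n$, and the unconditional density is bounded.

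For a symmetric kernel $F$, let $F_1(U)=EF(U,U_2)$ and $F_2(U,\tilde U)=F(U,\tilde U)-F_1(U)-F_1(\tilde U)+EF$. Suppose that
$$|F|\le m_1,\qquad \sup_UE|F(U,U_2)|^2\le m_2^2.$$
We use the following consequence of the exponential inequality of Giné, Latała and Zinn (2000), combined with decoupling (de la Peña and Montgomery-Smith, 1995). For a universal $C$ and all $x\ge1$,
$$\Pr\Big\{\Big|\sum_{i<j}F_2(U_i,U_j)\Big|>Cx^2(nm_2+m_1)\Big\}\le Ce^{-x}.\tag{A.3}$$
Complex and matrix-valued kernels are treated componentwise.

**Lemma 1.** *(i) Consider a family of symmetric kernels covered by polynomially many supremum-norm balls of radius $n^{-3}$. Let $m_1\ge1$ and $m_2$ be bounds as above, which may depend on $F$. Uniformly in $F$ and $i$,*
$$\Big|\sum_{j\ne i}\{F(U_i,U_j)-F_1(U_i)\}\Big|\le\ell(\sqrt n\,m_2+m_1),\qquad \Big|\sum_{i<j}F_2(U_i,U_j)\Big|\le\ell(nm_2+m_1),$$
$$\Big|\sum_i\{F_1(U_i)-EF\}\Big|\le\ell\sqrt n\,\|F_1\|_\infty+n^{-1}.$$

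*(ii) Uniformly over unit vectors $v$ and $x,y\in[n^{-2},n^2]$, the pairs with $|v'\nu_e|\le x$ and $|r_e|\le y$ form a graph with at most $\ell(n^2xy+1)$ edges and maximum degree at most $\ell(nxy+1)$.*

*Proof.* For (i), apply respectively Bernstein's inequality conditionally on $U_i$, inequality (A.3), and Hoeffding's inequality at the centers of the balls. Take failure probability $Ce^{-\log^2n}$ and use a union bound. The errors in passing to other kernels are absorbed by the stated bounds.

For (ii), enlarging $x,y$ by constant factors reduces the claim to dyadic $x,y$ and a polynomial net of $(\theta,v)$. By (A.2), each resulting indicator kernel has conditional mean at most $\ell xy$. Apply (i) with $m_1=1$ and $m_2^2=\ell xy$. ∎

The next lemma allows complex symmetric $\Sigma$. Formulas (2.1) and (2.2) are extended holomorphically, using principal square roots and transposition without conjugation.

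**Lemma 2.** *Let $B$ be real and nonsingular, with $b=\|B\|\in[n^{-1/2},n^{1/2}]$, and let $n^{-1}\le t\le n^{-3/4}b^{1/2}$. Let $\Sigma=B(I+\Omega)B'$, where $\Omega$ is complex symmetric and $\|\Omega\|\le1/2$. Put*
$$\mathcal S=\{e:\ |B'\nu_e|<t,\ \ |r_e|\le tn^{-1/2}\log n\}.$$
*Denote by $\hat A^\circ$ and $\hat g_i^\circ$ the sums in (2.1) and (2.2) with $\mathcal S$ omitted. Uniformly in these parameters, $|\mathcal S|\le\ell$ and*
$$\|\hat g^\circ-g\|_n\le\ell\{(nt)^{-1}+bn^{-1/2}\}.$$
*Moreover, $\hat A^\circ=A+A_1+A_2$ for symmetric matrices satisfying*
$$\|A_1\|\le\ell(1+b)n^{-1/2},\qquad \|A_2B\|\le\ell(nt)^{-1}.$$

*Proof.* Put $s_e^0=|B'\nu_e|$ and $u_e^0=\sqrt n\,r_e/s_e^0$. Since $|(s_e/s_e^0)^2-1|\le1/2$, we have
$$|s_e|\asymp s_e^0,\qquad |\phi(u_e)|+|\dot\phi(u_e)|\le Ce^{-c(u_e^0)^2}.$$
Call $e$ *active* if $|r_e|\le\max(s_e^0,t)\,n^{-1/2}\log n$. An inactive pair has $|u_e^0|>\log n$ and $1/s_e^0\le n|u_e^0|$. All inactive pairs together therefore contribute less than any power of $1/n$.

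If $v$ is a leading left singular vector of $B$, then $s_e^0\ge b|v'\nu_e|$. By Lemma 1(ii), for $t\le x\le4$ the active pairs with $s_e^0\le x$ form a graph with
$$\text{at most }\ell(n^{3/2}x^2/b+1)\text{ edges and degrees at most }\ell(n^{1/2}x^2/b+1).\tag{A.4}$$
Taking $x=t$ proves $|\mathcal S|\le\ell$.

For $t\le x\le1$, let $\chi_x(\nu)=\min\{1,(|B'\nu|/x-1)_+\}$ and define
$$F^g=\sqrt n\,H_e\phi(u_e)\frac{\nu_e}{s_e}\chi_x(\nu_e),\qquad F^A=\frac n2H_e\dot\phi(u_e)\frac{\nu_e\nu_e'}{s_e^2}\chi_x(\nu_e).$$
These kernels are Lipschitz in $(\theta,B,\Omega,x)$ with polynomial constants, uniformly in the data. Hence Lemma 1(i) applies to $F^g$ and $F^AB$. The spherical measure of $\{|B'\nu|\le y\}$ is at most $Cy/b$, so
$$\int_{|B'\nu|\ge x}|B'\nu|^{-1}\,d\nu\le\ell/b.$$
Integrating first over $r$ and using (A.2), we may take
$$(m_1,m_2)=\Big(\frac{C\sqrt n}{x},\ \frac{\ell n^{1/4}}{\sqrt b}\Big)\ \text{ for }F^g,\qquad (m_1,m_2)=\Big(\frac{Cn}{x},\ \frac{\ell n^{3/4}}{\sqrt b}\Big)\ \text{ for }F^AB.\tag{A.5}$$

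To compute conditional means, put $\sigma=(\zeta'\Sigma\zeta/n)^{1/2}$ and $\phi_\sigma(\omega)=\phi(\omega/\sigma)/\sigma$. Up to the negligible truncation error,
$$F_1^g(U)=\iint\zeta\,\chi_x(\zeta/|\zeta|)\,\phi_\sigma(\omega+\zeta'\delta)\,q_U(\zeta,\omega)\,d\omega\,d\zeta.$$
Integration by parts gives the same formula for $F_1^A$, with $\zeta q_U$ replaced by $-\frac12\zeta\zeta'\partial_\omega q_U$. For the complex values of $\sigma$ in question,
$$\int\phi_\sigma=1,\qquad \int|\phi_\sigma|\le C,\qquad \int|\omega\phi_\sigma(\omega)|\,d\omega\le C|\sigma|.$$
Also, $\chi_x\ne1$ only on a set of directions of measure $O(x/b)$. The derivative bounds on $q_U$ now give, uniformly on $\mathcal U_n$,
$$|F_1^g-g|+\|F_1^A-a\|\le\ell\{(1+b)n^{-1/2}+x/b\}.\tag{A.6}$$

For $\hat A^\circ$, take $x=t$, and note that $t/b\le n^{-1/2}$. By (A.1) and (A.6), the constant and linear Hoeffding terms of $\binom n2^{-1}\sum_eF^A$ equal $A+A_1$, with the required bound. By (A.5), the degenerate term multiplied by $B$ has norm at most
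$$\ell\{n^{-1/4}b^{-1/2}+(nt)^{-1}\}\le\ell(nt)^{-1}.$$
The remaining active pairs in $\hat A^\circ$ have $t\le s_e^0<2t$. There are at most $\ell$ of them, and each contributes $O\{(nt)^{-1}\}$ to $\hat A^\circ B$. This proves the bound on $A_2B$.

For $\hat g^\circ$, take $x=t_1=n^{-1/4}b^{1/2}$. Lemma 1(i), (A.5) and (A.6) give
$$\max_i\Big|\frac1n\sum_{j\ne i}F^g(U_i,U_j)-g(U_i)\Big|\le\ell(n^{-1/4}b^{-1/2}+bn^{-1/2}).$$
The remaining active pairs have $t\le s_e^0<2t_1$, and their degrees are at most $\ell$ by (A.4). By Cauchy–Schwarz and a dyadic summation of (A.4), their contribution has squared $\|\cdot\|_n$ norm at most
$$\ell n^{-2}\sum_e(s_e^0)^{-2}\le\ell\{n^{-1/2}b^{-1}+(nt)^{-2}\}.$$
Since $n^{-1/4}b^{-1/2}\le(nt)^{-1}$, the proof is complete. ∎

**Lemma 3.** *Let $1\le k\le d-1$.*

*(i) The function $\mu$ is continuous and positive. Let $\mathcal C$ be a bounded set of $(N,\rho)$ with null boundary, invariant under relabeling and under sign changes of the normals. The number of configurations in $\mathcal C$, divided by $n^{k/2}$, converges in probability to*
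$$\frac1{k!}\int_{\mathcal C}\prod_a\mu(\nu_a)\,d\nu_a\,d\rho_a.$$

*(ii) For fixed $K_1$, at most $2n^{k/2-1/40}$ configurations with $\max_a\rho_a\le(\log n)^{K_1}$ fail to be isolated.*

*Both statements are uniform over $\theta\in\Theta_n$.*

*Proof.* (i) On the event $H_{12}\ne0$, the density of $(\nu_{12},r_{12})$ is $\mu(\nu,r-\nu'\delta)$, where
$$\mu(\nu,x)=\int_0^\infty\lambda^dE\{\varpi(W,W-\lambda x)\,p(Z-\lambda\nu,W-\lambda x)\}\,d\lambda.$$
This is continuous by dominated convergence, and $\mu(\nu,0)=\mu(\nu)$. If $\varpi(W,W)=0$ almost surely, then $g=0$, contrary to Assumption 3. Since $p$ is continuous and $p(Z,W)>0$ almost surely, it follows that $\mu(\nu)>0$ for every $\nu$.

Let $\varphi(\nu,\rho)$ be Lipschitz, even in $\nu$, and compactly supported in $S^{d-1}\times[0,\infty)$. For the kernel $F=|H_e|\varphi(\nu_e,\rho_e)$,
$$\binom n2EF=\sqrt n\Big\{\iint\varphi(\nu,\rho)\mu(\nu)\,d\nu\,d\rho+o(1)\Big\}.$$
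Both $\|F_1\|_\infty$ and $m_2^2$ are at most $\ell n^{-3/2}$. By Lemma 1(i), $\sum_eF$ differs from its mean by at most $\ell n^{1/4}$, uniformly in $\theta$.

Take products of $k$ such sums. Terms with a repeated pair contribute $O(n^{(k-1)/2})$. Linear combinations of product functions approximate continuous test functions, and approximating the indicator of $\mathcal C$ from above and below proves (i).

(ii) Let $\mathcal G$ be the event that all observations lie in $\mathcal U_n$ and Lemma 1(ii) holds. On $\mathcal G$, the pairs with $\rho_e\le2(\log n)^{K_1}$ number at most $\ell\sqrt n$ and have degrees at most $\ell$. Thus at most $\ell n^{(k-1)/2}$ of the configurations contain overlapping pairs. Also, at most $\ell n^{2/3}$ pairs have $|r_e|\le2n^{-4/3}$.

It suffices to consider $\theta$ in an $n^{-2}$-net, after doubling the thresholds for $|r_e|$. Fix such a $\theta$. Call a list of $k$ disjoint pairs *close* if all its $\rho_a\le2(\log n)^{K_1}$. This has probability at most $\ell n^{-3k/2}$. Call it *bad* if, in addition, some other pair satisfies (2.9) with $2n^{-4/3}$ in place of $n^{-4/3}$. That pair is a *witness*.

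Fix $m$ mutually disjoint lists. Suppose all are bad, and choose one witness for each. A witness meets at most two other lists. The resulting graph on the lists has average degree at most four, so it has an independent set $I$ of size at least $m/5$.

Now fix $I$ and condition on all observations outside the lists in $I$. We may assume that these observations lie in $\mathcal U_n$ and satisfy the bound $\ell n^{2/3}$ above, since otherwise $\mathcal G$ fails. For each list in $I$, consider the event that its observations lie in $\mathcal U_n$ and that it is bad with a witness avoiding the other lists in $I$. These events are conditionally independent. There are two kinds of witness.

* *The witness meets the list.* The variables $X_i'\beta(\theta)$ have a bounded density. Closeness requires $k$ differences of size at most $\ell n^{-3/2}$, and the witness requires another of size at most $\ell n^{-4/3}$. These $k+1$ pairs form a forest, and there are $O(n)$ possible witnesses. The probability is at most $\ell n^{-3k/2-1/3}$.

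* *The witness lies among the conditioned observations.* There are at most $\ell n^{2/3}$ candidates. The span of $k\le d-1$ independent uniform directions passes within $x$ of a given unit vector with probability at most $Cx$. The variables $(\nu_{e_a},r_{e_a})$ are independent with bounded densities. Hence the probability is at most $\ell n^{-3k/2}n^{2/3}n^{-5/6}$.

Each event thus has conditional probability at most $\ell n^{-3k/2-1/6}$. The lists outside $I$ must still be close. Summing over $I$ gives, for fixed $m$,
$$\Pr(\mathcal G,\text{ all }m\text{ lists are bad})\le\ell\,n^{-3km/2-m/30}.$$
The expected number, on $\mathcal G$, of sequences of $m$ disjoint bad lists is therefore at most $\ell n^{m(k/2-1/30)}$.

On $\mathcal G$, each list meets at most $\ell n^{(k-1)/2}$ close lists. If there are at least $n^{k/2-1/40}$ bad lists, there are consequently at least $(n^{k/2-1/40}/2)^m$ such sequences. By Markov's inequality, this has probability at most $\ell n^{-m/120}$. Taking $m=300d$ permits a union bound over the net. ∎

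**Lemma 4.** *Fix $K_1$. The expansions (2.11) hold uniformly over isolated $K_1$-regular configurations and over $\Gamma=\Gamma_0^{1/2}(I+\Omega)\Gamma_0^{1/2}$. Here $\Gamma_0$ is real positive definite and satisfies the bounds in (2.10), while $\Omega$ is complex symmetric with $\|\Omega\|\le1/2$.*

*Proof.* Apply Lemma 2 with $B=M\Delta\Gamma_0^{1/2}$ and $t=n^{-7/8}$. Since $k<d$, we have $1/\ell\le b\le\ell$.

Each $e_a$ lies in $\mathcal S$, because $|B'\nu_{e_a}|\le\ell/n$ and $|r_{e_a}|\le\ell n^{-3/2}$. Conversely, $|B'\nu|\ge|J'\nu|/\ell$, so every $e\in\mathcal S$ satisfies (2.9) for large $n$. Isolation gives $\mathcal S=\tau$.

Lemma 2 and $J'AG=0$ yield
$$M'\hat A^\circ M\Delta=M'(A+A_1)M\Delta+M'A_2B\Gamma_0^{-1/2}=\operatorname{diag}(J'AJ,0)+O(\ell n^{-1/8}).$$
The vector $M'\nu_{e_a}$ is the $(d-k+a)$th coordinate vector, and $s_{e_a}^2=\rho_a^2/(n^2x_a)$. Thus $e_a$ adds $nT_a/(n-1)$ to the corresponding diagonal entry. This proves the first expansion.

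At each of its two indices $i$, the pair $e_a$ adds $\pm(nR_a/2)^{1/2}$ times that coordinate vector to $M'\hat g_i$. The pairs are disjoint, so the outer squares of these additions contribute exactly $R$ to $M'\hat V_nM$. Their cross terms with $M'g(U_i)$ are $O(\ell n^{-1/2})$ by (A.1). All terms involving $\hat g^\circ-g$ are $O(\ell n^{-1/8})$, by Lemma 2 and Cauchy–Schwarz. The remaining term is $M'VM+O(\ell n^{-1/2})$. ∎

**Lemma 5.** *(i) For $0<\alpha<\alpha_+$, the map $\psi_\alpha$ has exactly two positive fixed points. The smaller has multiplier greater than $1$. The multiplier of the larger lies in $(-1,1)$ if $\alpha>\alpha_-$, and is less than $-1$ if $\alpha<\alpha_-$.*

*(ii) For each $j\ge1$, some $\psi_\alpha$ with $\alpha>0$ has a positive cycle of exact period $j$ with multiplier zero.*

*Proof.* The fixed-point equation is $h(x)=\alpha^2$. The function $h$ is nonpositive on $(0,2]$, increases on $(2,2+\sqrt2)$, and then decreases to zero. At a fixed point,
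$$\psi_\alpha'(x)=5-x-2/x.$$
This is decreasing for $x>2$. It equals $1$ at $2+\sqrt2$ and $-1$ at $3+\sqrt7$. This proves (i).

For (ii) we use the standard continuity argument for unimodal families; see Collet and Eckmann (1980). Given $c>3$, choose $\alpha$ by $2\pi\alpha^2=4ce^{-c}/(c-3)$. Then
$$\psi_\alpha'(c)=0,\qquad \psi_\alpha(c)=\frac{c^2(c-3)}{2(c-1)}.$$
Let $\xi_j(c)=\psi_\alpha^{\,j}(c)-c$, where $\psi_\alpha^{\,j}$ is the $j$th iterate. The function $\xi_1$ vanishes at $c_1=(5+\sqrt{17})/2$ and is positive for $c>c_1$. This settles $j=1$.

At $c=6$, the first iterate is $10.8$ and the second is $10.8^3/(21.6+8e^{4.8})<2$. Since $\psi_\alpha(x)<x^2/2$, the interval $(0,2)$ is invariant. Hence $\xi_j(6)<0$ for all $j\ge2$.

Just to the right of $c_1$ we have $\xi_2=\xi_1+O(\xi_1^2)>0$, so $\xi_2$ has a largest zero $c_2$ in $(c_1,6)$. Inductively, $\xi_{j+1}(c_j)=\xi_1(c_j)>0$, so the largest zero $c_{j+1}$ of $\xi_{j+1}$ below $6$ exceeds $c_j$. No $\xi_i$ with $i<j$ vanishes at $c_j$. The critical point $c_j$ therefore has exact period $j$. ∎

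## Appendix B. A sufficient condition for Assumption 3

Suppose that Assumptions 1 and 2 hold and $H$ is strictly increasing. With $F_\varepsilon$ the error distribution function, $\bar H(Y,w)=2F_\varepsilon(W+\varepsilon-w)-1$. At $w=W$ this is uniform on $(-1,1)$ and independent of $X$, and its derivative in $w$ is $-2f(\varepsilon)$. Substitution gives
$$V=\tfrac13E\{p_W(W)^2\operatorname{Cov}(Z\mid W)\},\qquad A=-2\Big(\int f^2\Big)E\{p_W(W)\operatorname{Cov}(Z\mid W)\}.$$
Since $(Z,W)$ has a density, $\operatorname{Cov}(Z\mid W)$ is almost surely positive definite. Assumption 3 follows. In particular, all three assumptions hold for strictly increasing $H$, nonsingular normal covariates, and normal, logistic or extreme value errors.
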